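\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}

\title{Unequal Learning Times Can Break Preference Convergence in Bayesian Agents Who Expect Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Bayesian agents who imitate each other through Gaussian noise, each ignoring their own influence, converge in preference if each believes the other's preference to be constant.
This holds for all learning times $\alpha,\beta$, which set the strengths of the priors.
We determine how far it extends when the agents allow for drift, using Gaussian-process priors with a common covariance shape.
For $\alpha=\beta$, the variance of the disagreement is at most one third of the summed posterior variances, and this constant is sharp.
For every $\alpha\neq\beta$, a squared-exponential prior with any sufficiently long correlation time makes the disagreement grow exponentially, almost surely.
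The convergent model is thus a limit of divergent ones.
We then maximize the growth rate over all such priors, stationary or not, with bounded means and with variance no larger than in the constant model.
For small $\epsilon=\ln(\beta/\alpha)>0$, the supremum lies within constant factors of $\alpha^{-1}\epsilon\,e^{-4\pi^2/(3\epsilon)}$.
Instability therefore sets in at $\alpha=\beta$ through an essential singularity.
\end{abstract}

\maketitle

\section{Introduction}

Agents who wish to coordinate must often infer each other's preferences from noisy behavior.
When both adapt at once, each is estimating a target that moves in response to the estimate.
Kemp, Hongler and Gallay \cite{khg} studied a Gaussian model of this loop, in which the two priors are weighted by learning times $\alpha$ and $\beta$.
They found that the preferences converge for all $\alpha,\beta$: the mean of the difference decays as $t^{-2}$, and its variance as $(\sigma_x^2+\sigma_y^2)/(3t)$, where $\sigma_x,\sigma_y$ are the noise magnitudes.
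They suggested that external signals could break this convergence.
Their agents, however, are certain that the partner's preference never changes, which is false within the model itself.
It is natural to ask whether convergence survives when the priors allow for change.

Agreement is known to be fragile in other settings.
Small uncertainty about how to interpret exogenous signals can keep Bayesian observers apart \cite{acy}, and agents willing to extrapolate a wide range of trends can destabilize an economic equilibrium \cite{grandmont}.
Interacting Gaussian estimators have also been studied in chains that learn a fixed state \cite{krishnamurthy}, and in equilibrium models with a moving state \cite{dasaratha,babichenko}.
The model of Ref.~\cite{khg} has no external state, and each agent only follows the other.

The closest mathematical ideas come from control theory and matrix analysis.
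Optimal regulators tolerate increases in gain, and phase errors below $60^\circ$ \cite{kalman,safonov}, and their gains can be used to synchronize identical systems \cite{tuna}.
Our result for equal learning times is a quantitative, time-varying relative of that gain margin.
The Cholesky factor of a matrix can amplify a relative perturbation by the logarithm of the dimension \cite{drmac,edelman}, an effect of triangular truncation \cite{kwapien}.
Our results for unequal learning times come from playing this logarithm against the phase margin.
To our knowledge, neither the resulting instability nor its rate has been described before.

In this paper, we replace the constant prior of Ref.~\cite{khg} by a Gaussian process whose covariance shape is shared by both agents, and leave the rest of the model unchanged.
We first show that for $\alpha=\beta$, the factor $1/3$ above is the largest possible over all shapes.
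Next, for every $\alpha\neq\beta$, we construct priors, arbitrarily close to the constant one on bounded time intervals, under which the agents diverge without any external signal.
Finally, for priors of bounded mean and variance, we bound the fastest possible divergence from above and, for nearly equal learning times, match this bound up to a constant factor.

\section{Bayesian Preference Dynamics with Drifting Priors}

Agents $A$ and $B$ hold real preferences $X_t$ and $Y_t$.
They observe, respectively,
\begin{equation*}
dZ^y_t=Y_t\,dt+\sigma_y\,dW_{2,t},\qquad dZ^x_t=X_t\,dt+\sigma_x\,dW_{1,t},
\end{equation*}
where $W_1,W_2$ are independent Brownian motions and $\sigma_x,\sigma_y>0$ are known.
Agent $A$ models $Y$ as a Gaussian process, independent of $W_2$, with mean $m_x(t)$ and covariance $\sigma_y^2K(t,s)/\alpha$.
At each time, $A$ adopts the posterior mean of $Y_t$ as their own preference.
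Agent $B$ does the same with mean $m_y(t)$ and covariance $\sigma_x^2K(t,s)/\beta$.
Throughout, the priors are \emph{admissible}: $m_x,m_y$ are bounded and continuous, and $K$ is a continuous real covariance kernel with
\begin{equation*}
K(t,t)\le1\qquad\text{for all }t\ge0.
\end{equation*}

For $\lambda>0$, let $h_\lambda$ solve the Wiener--Hopf equation
\begin{equation}\label{WH}
h_\lambda(t,s)+\lambda\int_0^th_\lambda(t,r)K(r,s)\,dr=\lambda K(t,s),\qquad0\le s\le t.
\end{equation}
We write the subscripts $A$ and $B$ for $\lambda=1/\alpha$ and $\lambda=1/\beta$.
Bayes' rule gives
\begin{equation}\label{model}
\begin{split}
X_t&=m_x(t)+\int_0^th_A(t,s)\,[dZ^y_s-m_x(s)ds],\\
Y_t&=m_y(t)+\int_0^th_B(t,s)\,[dZ^x_s-m_y(s)ds].
\end{split}
\end{equation}
For $K\equiv1$ and constant means, $h_A=1/(t+\alpha)$, so that $dX_t=[(Y_t-X_t)dt+\sigma_ydW_{2,t}]/(t+\alpha)$, and likewise for $Y$.
This is the model of Ref.~\cite{khg}, which we call the constant model.

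\subsection{The Difference Equation}

Let $H_\lambda$ be the Volterra operator with kernel $h_\lambda$, and set $F_\lambda=(I-H_\lambda)^{-1}=I+L_\lambda$.
The disagreement $\Delta_t=X_t-Y_t$ obeys the closed equation (Appendix~\ref{appA})
\begin{equation}\label{diff}
D\Delta=\xi,\qquad D=F_A+F_B-I,\qquad\xi=\delta+\sigma_yL_A\dot W_2-\sigma_xL_B\dot W_1,
\end{equation}
where $\delta=m_x-m_y$.
Writing $\langle\cdot\rangle$ for expectation under the true dynamics, we define the growth rate
\begin{equation*}
\gamma=\inf\Big\{g>0:\ \int_0^\infty e^{-2gt}\langle\Delta_t^2\rangle\,dt<\infty\Big\}.
\end{equation*}
Its supremum over all admissible priors is denoted $\Gamma(\alpha,\beta)$.
By symmetry we take $\alpha\le\beta$, and measure the mismatch by
\begin{equation*}
\epsilon=\ln(\beta/\alpha).
\end{equation*}

\subsection{Dynamics for Equal Learning Times}

When $\alpha=\beta$, the agents' posterior variances are $\sigma_y^2P_t$ and $\sigma_x^2P_t$, where $P_t=h_A(t,t)\le K(t,t)/\alpha$.
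Let $\|\delta\|_K$ be the least $c\geq0$ for which $c^2K(t,s)-\delta(t)\delta(s)$ is positive semidefinite, or $\infty$ if there is none.
This is the reproducing-kernel norm of $\delta$.

\begin{theorem}\label{thm1}
Let $\alpha=\beta$. For all admissible priors, $\gamma=0$ and
\begin{equation*}
V_t:=\frac{\operatorname{Var}\Delta_t}{\sigma_x^2+\sigma_y^2}\le\frac{P_t}{3}\qquad\text{for all }t.
\end{equation*}
If $\|\delta\|_K<\infty$, then also $\langle\Delta_t\rangle^2\le\alpha\|\delta\|_K^2\,(P_t-3V_t)$.
In the constant model the last inequality is an equality, and $V_t/P_t\to1/3$.
\end{theorem}

The proof is in Appendix~\ref{appB}.
In particular, if $\|\delta\|_K<\infty$ and the agents become certain, meaning $P_t\to0$, then $\Delta_t\to0$ in mean square.
We now show that this conclusion fails for every other pair of learning times.

\subsection{Dynamics for Unequal Learning Times}

\subsubsection{Stationary priors}

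Suppose that $K(t,s)=\int e^{i\omega(t-s)}S(\omega)\,d\omega/2\pi$, with an even, bounded spectral density $S\geq0$.
Its spectral factors are
\begin{equation}\label{Phi}
\Phi_\lambda(z)=\exp\int_{-\infty}^\infty\frac{\ln[1+\lambda S(\omega)]}{z-i\omega}\,\frac{d\omega}{2\pi},\qquad\Real z>0.
\end{equation}
The filters in Eqn.~\eqref{model} are not time invariant, since observation begins at $t=0$.
Their long-time limits nevertheless determine the growth rate (Appendix~\ref{appC}).

\begin{theorem}\label{thm2}
For admissible priors with such a kernel, $\gamma$ is the supremum of $\Real z$ over the roots of
\begin{equation}\label{char}
\Phi_A(z)+\Phi_B(z)=1,\qquad\Real z>0,
\end{equation}
and $\gamma=0$ if there are none.
For $0<g<\gamma$, we have $\int_0^\infty e^{-2gt}\Delta_t^2\,dt=\infty$ almost surely.
\end{theorem}

Two cases can be solved by hand.
The Ornstein--Uhlenbeck prior $K=e^{-|t-s|/\tau}$ has $\Phi_\lambda=(z+k_\lambda)/(z+1/\tau)$, with $k_\lambda=(\tau^{-2}+2\lambda/\tau)^{1/2}$.
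The only solution of $\Phi_A+\Phi_B=1$ is $z=1/\tau-k_A-k_B<0$, so $\gamma=0$ for all learning times.

The band-limited prior $K=\sin[\Omega(t-s)]/[\Omega(t-s)]$ behaves differently.
Let $\rho=\beta/\alpha\ge4$ and $\Omega=\pi/[\beta(\rho-2)]$.
On the band $|\omega|<\Omega$, we have $1+S/\beta=\rho-1$ and $1+S/\alpha=(\rho-1)^2$.
Hence $\Phi_B=(\rho-1)^{\arctan(\Omega/z)/\pi}$ and $\Phi_A=\Phi_B^2$.
Eqn.~\eqref{char} holds when $\Phi_B=-\varphi$, where $\varphi$ is the golden ratio, and this happens at
\begin{equation*}
z=\Omega\cot\frac{\pi(\ln\varphi+i\pi)}{\ln(\rho-1)}.
\end{equation*}
Since $\rho-1>\varphi^2$, the argument of the cotangent has real part in $(0,\pi/2)$.
Therefore $\Real z>0$, and the agents diverge.

\subsubsection{Arbitrarily slow drift}

Divergence requires neither a large mismatch nor a sharp spectral cutoff.

\begin{theorem}\label{thm3}
Let $\alpha\neq\beta$.

(i) There is a $\tau_0=\tau_0(\alpha,\beta)$ such that, for every $\tau\ge\tau_0$ and any admissible means, the kernel
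\begin{equation}\label{SE}
K(t,s)=e^{-(t-s)^2/(2\tau^2)}
\end{equation}
gives $\gamma>0$.

(ii) For every $k>0$, there is an admissible kernel with $K(t,t)=O(1/t)$ for which, with $m_x=m_y$, we have $\int_1^\infty t^{-k}\Delta_t^2\,dt=\infty$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{appD}.
As $\tau\to\infty$, the kernel \eqref{SE} tends to $1$ uniformly on bounded intervals.
An arbitrarily slow suspected drift therefore turns the power-law convergence of Ref.~\cite{khg} into almost sure exponential divergence.

Part (ii) shows that persistent uncertainty is not needed.
There, the agents start in agreement and their posterior variances are $O(1/t)$.
With equal learning times, Theorem~\ref{thm1} would give $\langle\Delta_t^2\rangle=O(1/t)$ for the same kernel.

The effect also occurs for finite-dimensional Kalman filters.
The normalized rational spectra $S_p\propto[1+\tau^2\omega^2/(2p)]^{-p}$ converge in $L^1$ to the spectrum of \eqref{SE} as the integer $p$ grows.
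Their factors \eqref{Phi} then converge locally uniformly, so by Hurwitz's theorem a root of Eqn.~\eqref{char} persists for large $p$.

\subsection{The Worst-Case Growth Rate}

We have seen that $\Gamma(\alpha,\beta)=0$ if and only if $\alpha=\beta$.
Our main result describes how $\Gamma$ departs from zero.

\begin{theorem}\label{thm4}
For all $\alpha<\beta$,
\begin{equation}\label{upper}
\Gamma(\alpha,\beta)\le\min\Big\{\frac1\beta,\ 100\,\frac\epsilon\alpha\,e^{-4\pi^2/(3\epsilon)}\Big\}.
\end{equation}
There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{lower}
\Gamma(\alpha,\beta)\ge\frac1{500}\,\frac\epsilon\alpha\,e^{-4\pi^2/(3\epsilon)}.
\end{equation}
A stationary kernel achieves the lower bound.
\end{theorem}

The two bounds are proved in Appendices~\ref{appE} and~\ref{appF}.
The exponent has a simple interpretation in the stationary case.
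Both spectral factors have modulus at least $1$, so they can sum to $1$ only if their phases differ by at least $2\pi/3$.
Their log-moduli differ by at most $\epsilon/2$.
Phase is the Hilbert transform of log-modulus, so at a distance $g$ from a band edge the phase difference can reach about $(\epsilon/2\pi)\ln[1/(\alpha g)]$.
Equating this to $2\pi/3$ gives the exponent.
A nonstationary prior has no transfer function, and our proof replaces the phase by the angle through which a vector in $L^2$ turns as the learning time is lowered from $\beta$ to $\alpha$.

\section{Discussion}

We asked how far pairwise preference convergence extends to Gaussian priors of a common shape that allow the partner to change.
With equal learning times it extends to agents who become certain and have $\|\delta\|_K<\infty$, and the constant model attains the worst ratio of disagreement variance to posterior variance.
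With unequal learning times it can fail, however small the mismatch.
The failure needs no shock or external signal, because each agent amplifies a slow oscillation in the other's behavior.

For moderate mismatch the instability is very weak.
At $\beta=2\alpha$, our results give $0<\Gamma<4\times10^{-7}/\alpha$.
A simulation would therefore be unlikely to reveal it.

Several questions remain.
The constants $1/500$ and $100$ are not optimized, and we have not determined the order of $\Gamma$ as $\beta/\alpha\to\infty$.
We also do not know the smallest state dimension at which two Kalman filters with a given mismatch can diverge.
Finally, our agents, like those of Ref.~\cite{khg}, never revise their learning times and ignore their own influence.
It would be useful to know whether removing either restriction restores convergence.

\appendix

\section{Deriving the Difference Equation}\label{appA}

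\subsection{Filtering identities}

Let $\mu$ be a centered Gaussian process with covariance $\lambda K$, observed through $dZ=\mu\,dt+dW$ with $W$ independent of $\mu$.
We use the following classical facts \cite{kailath68,kailath70}.
The posterior mean of $\mu_t$ is $\int_0^th_\lambda(t,s)dZ_s$, and $h_\lambda$ is continuous on $s\le t$.
On each $L^2[0,T]$, the operator $F_\lambda$ and the continuous kernel $l_\lambda$ of $L_\lambda$ satisfy
\begin{equation}\label{chol}
F_\lambda F_\lambda^*=I+\lambda K,\qquad l_\lambda(t,s)=\operatorname{Cov}(\mu_t,\mu_s\mid Z_r,\ r\le s)\quad(s\le t).
\end{equation}
It follows that
\begin{equation}\label{basic}
\|F_\lambda^{-1}\|\le1,\qquad|l_\lambda(t,s)|\le\lambda,\qquad h_\lambda(t,t)=l_\lambda(t,t)\geq0,\qquad\int_0^tl_\lambda(t,s)^2ds\le\lambda.
\end{equation}
The last bound is read off the diagonal of $L_\lambda+L_\lambda^*+L_\lambda L_\lambda^*=\lambda K$.
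By Eqn.~\eqref{WH}, $\partial_\lambda h_\lambda(t,\cdot)=(I+\lambda K)^{-2}K(t,\cdot)$, with the inverse taken on $[0,t]$.
Thus $h_\lambda$ and $l_\lambda$ are continuously differentiable in $\lambda$, uniformly on bounded time intervals.

We write $(L\dot W)_t=\int_0^tl(t,s)dW_s$, choosing a jointly measurable version, and compose such expressions by the stochastic Fubini theorem.
Eqn.~\eqref{model} is a linear Volterra system, so it has a unique locally square-integrable solution.
Its first line reads $X-m_x=H_A[(X-m_x)-\Delta+\sigma_y\dot W_2]$.
Since $F_AH_A=L_A$, this and the analogous equation for $Y$ give
\begin{equation*}
X-m_x=L_A(\sigma_y\dot W_2-\Delta),\qquad Y-m_y=L_B(\sigma_x\dot W_1+\Delta).
\end{equation*}
Subtracting yields Eqn.~\eqref{diff}.
By \eqref{basic}, $\langle\xi_t^2\rangle\le\delta(t)^2+\sigma_y^2/\alpha+\sigma_x^2/\beta$, which is bounded in $t$.

\subsection{Exponential weights}

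Fix $g>0$.
For a function $f$ and an operator $R$, put
\begin{equation*}
\tilde f=e^{-gt}f,\qquad\tilde R=e^{-gt}Re^{gt},\qquad R^\omega=e^{i\omega t}Re^{-i\omega t}.
\end{equation*}
We write $\tilde R^*$ for the adjoint of $\tilde R$, and $(\cdot,\cdot)$ for the $L^2$ inner product, linear in its second argument.
The probability density $p(\omega)=g/[\pi(g^2+\omega^2)]$ has Fourier transform $e^{-g|r|}$.
If $R$ is the identity plus a Volterra operator, comparing kernels gives
\begin{equation}\label{poisson}
\tilde R=\int R^\omega p(\omega)\,d\omega.
\end{equation}
Taking $R=F_\lambda^{-1}$ shows that $\|\tilde F_\lambda^{-1}\|\le1$, so
\begin{equation}\label{expand}
\|\tilde F_\lambda^*u\|\ge\|u\|.
\end{equation}

Our upper bounds on $\gamma$ use the following criterion:
\begin{equation}\label{crit}
\text{if }\|\tilde D^*u\|\ge c\|u\|\text{ for some }c>0,\text{ all }T\text{ and all real }u\in L^2[0,T],\text{ then }\gamma\le g.
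\end{equation}
Indeed, $\tilde D$ is invertible on $L^2[0,T]$, being the identity plus a Volterra operator, and the hypothesis gives $\|\tilde D^{-1}\|\le1/c$.
From $\tilde D\tilde\Delta=\tilde\xi$ we get $\int_0^Te^{-2gt}\langle\Delta_t^2\rangle dt\le\sup_t\langle\xi_t^2\rangle/(2gc^2)$ for every $T$.

\section{The Variance Bound for Equal Learning Times}\label{appB}

Here we prove Theorem~\ref{thm1}.
Write $F=F_A=F_B=I+L$, so that $D=2F-I$.
By \eqref{expand}, $\|\tilde D^*u\|\ge\|u\|$ for every $g>0$, and \eqref{crit} gives $\gamma=0$.

Let $Q=D^{-1}L$.
It is a Volterra operator with a continuous kernel $q$, and $q(t,t)=P_t$.
Eqn.~\eqref{diff} gives
\begin{equation*}
\langle\Delta_t\rangle=(D^{-1}\delta)(t),\qquad V_t=\int_0^tq(t,s)^2ds.
\end{equation*}
We have $D^{-1}=I-2Q$ and $D^{-1}F=I-Q$.
Since $K/\alpha=FF^*-I$,
\begin{equation*}
\alpha^{-1}D^{-1}K(D^{-1})^*=(I-Q)(I-Q)^*-(I-2Q)(I-2Q)^*=Q+Q^*-3QQ^*.
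\end{equation*}
Both sides have continuous kernels, so their diagonals agree.
Let $\nu_t$ be the finite signed measure with $\int f\,d\nu_t=(D^{-1}f)(t)$ for continuous $f$.
Then
\begin{equation*}
P_t-3V_t=\frac1\alpha\iint K\,d\nu_t\,d\nu_t\ge0.
\end{equation*}
The bound on the mean follows from $(\int\delta\,d\nu_t)^2\le\|\delta\|_K^2\iint K\,d\nu_t\,d\nu_t$, which is an equality when $K\equiv1$ and $\delta$ is constant.
In that case $P_t=1/(t+\alpha)$ and $q(t,s)=(s+\alpha)/(t+\alpha)^2$, so $3V_t/P_t=1-\alpha^3/(t+\alpha)^3\to1$.

\section{Solving for the Growth Rate with Stationary Priors}\label{appC}

Here we prove Theorem~\ref{thm2}.

\subsection{The limiting filter}

Extend $\mu$ and its observation record to negative times.
By stationarity, Eqn.~\eqref{chol} and martingale convergence, for each $r\ge0$,
\begin{equation}\label{limit}
\lim_{s\to\infty}l_\lambda(s+r,s)=l_\lambda^\infty(r):=\operatorname{Cov}\big(\mu_r,\mu_0\mid\text{record on }(-\infty,0]\big).
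\end{equation}
The Laplace transform of $l_\lambda^\infty$ is $\Phi_\lambda-1$.
This is Wiener's solution of the filtering problem \cite{kailath81}, and we recall the argument.
The function $\ln\Phi_\lambda$ lies in the Hardy space $H^2$ of the right half-plane and has bounded real part, so $\Phi_\lambda^{\pm1}-1\in H^2\cap H^\infty$.
Let $f\in L^2(0,\infty)$ have Laplace transform $\Phi_\lambda-1$.
Because $|\Phi_\lambda(i\omega)|^2=1+\lambda S(\omega)$ almost everywhere, the record is $\dot Z=\dot\nu+f*\dot\nu$ for a white noise $\dot\nu$ that generates the same past.
The prediction of $\mu_r$ from the past of $0$ is then $\int_{-\infty}^0f(r-x)d\nu_x$.
Hence $l_\lambda^\infty(r)=\lambda K(r,0)-\int_0^\infty f(r+x)f(x)dx$.
By the same identity for $|\Phi_\lambda|^2$, this equals $f(r)$ for almost every $r>0$.

\subsection{An index argument}

The function $\Phi_A+\Phi_B-1$ tends to $1$ as $|z|\to\infty$ in each half-plane $\Real z\ge g>0$, so it has finitely many zeros there.
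Fix $g>0$ with no zero on the line $\Real z=g$, and let $n$ be the number of zeros to its right, with multiplicity.
Such $g$ are dense.
It suffices to show that $\langle\|\tilde\Delta\|^2\rangle<\infty$ if $n=0$, and that $\|\tilde\Delta\|=\infty$ almost surely if $n\geq1$, with norms in $L^2(0,\infty)$.

Let $D_\infty$ be the identity plus convolution with $l_A^\infty+l_B^\infty$.
The Laplace transform turns $\tilde D_\infty$ into multiplication by $(\Phi_A+\Phi_B-1)(z+g)$ on $H^2$.
This multiplier is a Blaschke product of degree $n$ times an invertible element of $H^\infty$.
Thus $\tilde D_\infty$ is Fredholm with index $-n$.

The operator $\tilde D-\tilde D_\infty$ has kernel $e^{-g(t-s)}E(t,s)$ on $s\le t$, where $|E|\le4/\alpha$ by \eqref{basic}, and $E(s+r,s)\to0$ as $s\to\infty$ by \eqref{limit}.
The part with $s\le T$ is Hilbert--Schmidt.
By Schur's test, the squared norm of the remainder is at most
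\begin{equation*}
\frac4{\alpha g}\,\sup_{s>T}\int_0^\infty e^{-gr}|E(s+r,s)|\,dr,
\end{equation*}
which tends to $0$ by dominated convergence.
So $\tilde D-\tilde D_\infty$ is compact, and $\tilde D$ is also Fredholm with index $-n$.

If $n=0$, then $\tilde D$ is invertible, since uniqueness for Volterra equations makes it injective.
As $\langle\|\tilde\xi\|^2\rangle<\infty$, we get $\langle\|\tilde\Delta\|^2\rangle<\infty$.

If $n\ge1$, there is a real $u\neq0$ with $\tilde D^*u=0$.
The random variable $(u,\tilde\xi)$ is Gaussian with variance
\begin{equation*}
\sigma_y^2\|e^{-gt}\tilde L_A^*u\|^2+\sigma_x^2\|e^{-gt}\tilde L_B^*u\|^2.
\end{equation*}
This is positive, because $\tilde L_A^*u+\tilde L_B^*u=-u$.
On the event $\|\tilde\Delta\|<\infty$, however, $(u,\tilde\xi)=(\tilde D^*u,\tilde\Delta)=0$.
That event therefore has probability zero.

\section{Divergence under Slow Drift}\label{appD}

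Here we prove Theorem~\ref{thm3}.
From now on, a subscript $\theta\in[0,\epsilon]$ stands for $\lambda=e^\theta/\beta$.
Thus $\theta=0$ is agent $B$ and $\theta=\epsilon$ is agent $A$.

\subsection{The squared-exponential prior}

The kernel \eqref{SE} has $S(\omega)=\sqrt{2\pi}\,\tau e^{-\tau^2\omega^2/2}$.
Put $a=\ln(\sqrt{2\pi}\,\tau/\beta)$, which tends to infinity with $\tau$.
Fix $y>1$ by
\begin{equation*}
\frac\epsilon{2\pi}\ln\frac{y+1}{y-1}=\frac{5\pi}6,
\end{equation*}
and let $y_1=(1+y)/2$.
Substituting $\omega=\sqrt{2a}\,x/\tau$ and $z=\sqrt{2a}\,(iy+\zeta/a)/\tau$ in Eqn.~\eqref{Phi} gives
\begin{equation*}
\ln\Phi_\theta=\int\frac{\Lambda_\theta(x)}{i(y-x)+\zeta/a}\,\frac{dx}{2\pi},\qquad\Lambda_\theta(x)=\ln\big[1+e^{\theta+a(1-x^2)}\big].
\end{equation*}
We let $a\to\infty$, with $\zeta$ in a compact subset of $\Real\zeta>0$.
The range $|x|>y_1$ contributes at most $(a/\Real\zeta)\int_{|x|>y_1}e^{\epsilon+a(1-x^2)}dx$, which tends to $0$.
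On $|x|\le y_1$ we have, uniformly,
\begin{equation*}
\frac1{i(y-x)+\zeta/a}=\frac{-i}{y-x}+\frac\zeta{a(y-x)^2}+O(a^{-2}),\qquad\frac{\Lambda_\theta(x)}a\to\max(1-x^2,0).
\end{equation*}
Therefore $\ln\Phi_\theta=-i\chi_\theta+\kappa\zeta+o(1)$, where
\begin{equation*}
\chi_\theta=\int_{-y_1}^{y_1}\frac{\Lambda_\theta(x)}{y-x}\,\frac{dx}{2\pi},\qquad\kappa=\int_{-1}^1\frac{1-x^2}{(y-x)^2}\,\frac{dx}{2\pi}>0.
\end{equation*}
The difference $\Lambda_\epsilon-\Lambda_0$ lies in $[0,\epsilon]$.
It tends to $\epsilon$ for $|x|<1$ and to $0$ for $|x|>1$.
By the choice of $y$, it follows that $\chi_\epsilon-\chi_0\to5\pi/6$.
Hence
\begin{equation*}
\Phi_A+\Phi_B=c_ae^{\kappa\zeta}+o(1),\qquad c_a=e^{-i\chi_0}+e^{-i\chi_\epsilon},\qquad|c_a|\to2\cos\frac{5\pi}{12}\in(0,1).
\end{equation*}

Suppose that Eqn.~\eqref{char} had no root along some sequence $a\to\infty$.
Pass to a subsequence on which $c_a\to c$.
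Since $0<|c|<1$, the limit $ce^{\kappa\zeta}-1$ has a zero with $\Real\zeta>0$, which contradicts Hurwitz's theorem.
So a root exists for all large $\tau$, and Theorem~\ref{thm2} gives part (i).

\subsection{Priors with vanishing variance}

Take $K$ from part (i), with growth rate $\gamma$.
This is finite, because $\Phi_A+\Phi_B-1\to1$ as $\Real z\to\infty$.
Set $c=k/\gamma$, $\hat t=c\ln(1+t/c)$ and $j(t)=(1+t/c)^{-1/2}$, so that $d\hat t=j(t)^2dt$.
Define
\begin{equation*}
\hat K(t,s)=j(t)j(s)K(\hat t,\hat s).
\end{equation*}
This kernel is admissible, with $\hat K(t,t)=(1+t/c)^{-1}$.
By Eqn.~\eqref{WH}, its filter kernels are $j(t)j(s)h_\lambda(\hat t,\hat s)$.
They are the conjugates of the original filters by the unitary map $f\mapsto j(t)f(\hat t)$, which also preserves the law of white noise.
With $\delta=0$, Eqn.~\eqref{diff} shows that the new disagreement $\hat\Delta$ has the law of $t\mapsto j(t)\Delta_{\hat t}$.
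Consequently $\int_0^\infty(1+t/c)^{-k}\hat\Delta_t^2\,dt$ has the law of $\int_0^\infty e^{-\gamma r}\Delta_r^2\,dr$.
The latter is almost surely infinite by Theorem~\ref{thm2} with $g=\gamma/2$.
This proves part (ii).

\section{Bounding the Growth Rate for All Priors}\label{appE}

Here we prove Eqn.~\eqref{upper}.
By \eqref{basic}, $\|\tilde L_B\|\le1/(\beta g)$.
Since $D=F_A+L_B$, Eqn.~\eqref{expand} gives $\|\tilde D^*u\|\ge[1-1/(\beta g)]\|u\|$, and \eqref{crit} gives $\gamma\le1/\beta$.
For $\epsilon>2$ this is all that is claimed, because then $100\,\epsilon\,e^{-4\pi^2/(3\epsilon)}>0.27>e^{-\epsilon}$.

We therefore assume $0<\epsilon\le2$, and fix
\begin{equation}\label{gdef}
g=100\,\frac\epsilon\alpha\,e^{-4\pi^2/(3\epsilon)},\qquad\text{so that}\qquad\frac g\epsilon<\frac1\alpha.
\end{equation}
Let $u\in L^2[0,T]$ be a real unit vector, and put
\begin{equation*}
v_\theta=\tilde F_\theta^*u,\qquad e_\theta=v_\theta/\|v_\theta\|.
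\end{equation*}
Then $\|v_\theta\|\ge1$ and $\tilde D^*u=v_0+v_\epsilon-u$.
We will show that $e_\theta$ turns too slowly for $\|v_0+v_\epsilon\|$ to come close to $1$.

\subsection{The generator}

Let $G=F_\theta^{-1}\partial_\theta F_\theta$.
It is a Volterra operator, and $\partial_\theta v_\theta=\tilde G^*v_\theta$.
Eqn.~\eqref{chol} gives $\partial_\theta(F_\theta F_\theta^*)=F_\theta F_\theta^*-I$, and therefore
\begin{equation*}
N:=G+G^*=I-F_\theta^{-1}(F_\theta^{-1})^*=H_\theta+H_\theta^*-H_\theta H_\theta^*.
\end{equation*}
By \eqref{basic}, $0\le N\le I$, and $N$ has a continuous kernel with $N(t,t)\le h_\theta(t,t)\le1/\alpha$.
The kernel of $G$ is that of $N$ restricted to $s\le t$.

Define $n(\omega)=(e_\theta,N^\omega e_\theta)\in[0,1]$.
We need three relations, the second of which holds for every real $w\in L^2[0,T]$:
\begin{align}
\int n(\omega)\,\frac{d\omega}{2\pi}&=\int_0^TN(t,t)\,e_\theta(t)^2dt\le\frac1\alpha,\label{r1}\\
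(e_\theta,\tilde Gw)&=\int\frac{(e_\theta,N^\omega w)}{g+i\omega}\,\frac{d\omega}{2\pi},\label{r2}\\
\int n(\omega)\,p(\omega)\,d\omega&\le1-\|v_\theta\|^{-2}.\label{r3}
\end{align}
For the first two, use Mercer's expansion $N(t,s)=\sum_j\phi_j(t)\phi_j(s)$.
With hats denoting Fourier transforms, it gives $(e_\theta,N^\omega w)=\sum_j\overline{\widehat{\phi_je_\theta}(\omega)}\,\widehat{\phi_jw}(\omega)$, and the series converges in $L^1(d\omega)$.
Apply Plancherel's theorem to each term, noting that $1/(g+i\omega)$ is the transform of $e^{-gr}\mathbf 1_{r>0}$.

For the third, Eqn.~\eqref{poisson} gives $u=\int[(F_\theta^{-1})^\omega]^*v_\theta\,p(\omega)d\omega$.
The vector being averaged has squared norm $\|v_\theta\|^2[1-n(\omega)]$.
Jensen's inequality and $\|u\|=1$ then give \eqref{r3}.

Taking $w=e_\theta$ in \eqref{r2} yields $\partial_\theta\ln\|v_\theta\|=\frac12\int np\,d\omega\ge0$.
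Hence, for every $\theta$, the right side of \eqref{r3} is at most
\begin{equation*}
\eta:=1-\|v_\epsilon\|^{-2}\in[0,1).
\end{equation*}

\subsection{The angular speed}

The vector $\partial_\theta e_\theta$ is the component of $\tilde G^*e_\theta$ orthogonal to $e_\theta$.
For a real unit vector $w\perp e_\theta$, the inequality $(N^\omega)^2\le N^\omega$ gives
\begin{equation*}
|(e_\theta,N^\omega w)|^2\le\|N^\omega e_\theta\|^2-n^2\le n(1-n).
\end{equation*}
So by \eqref{r2},
\begin{equation*}
\|\partial_\theta e_\theta\|\le\int\frac{\min(\sqrt n,1/2)}{\sqrt{g^2+\omega^2}}\,\frac{d\omega}{2\pi}.
\end{equation*}
We split this integral into three ranges.
\begin{itemize}
\item On $|\omega|\le g/\epsilon$, Cauchy--Schwarz and \eqref{r3} give at most $[\eta/(2g)]^{1/2}[g/(\pi\epsilon)]^{1/2}=[\eta/(2\pi\epsilon)]^{1/2}$.
\item On $g/\epsilon<|\omega|<1/\alpha$, the bound $1/2$ gives at most $(2\pi)^{-1}\ln[\epsilon/(\alpha g)]=2\pi/(3\epsilon)-(\ln100)/(2\pi)$, by \eqref{gdef}.
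\item On $|\omega|\ge1/\alpha$, Cauchy--Schwarz and \eqref{r1} give at most $\alpha^{-1/2}(\alpha/\pi)^{1/2}=\pi^{-1/2}$.
\end{itemize}
The angle $\vartheta$ between $v_0$ and $v_\epsilon$ is at most $\int_0^\epsilon\|\partial_\theta e_\theta\|d\theta$.
Using $[\eta\epsilon/(2\pi)]^{1/2}\le\eta/4+\epsilon/(2\pi)$, we obtain
\begin{equation*}
\vartheta\le\frac{2\pi}3+\frac\eta4-\frac\epsilon{2\pi}\big(\ln100-1-2\sqrt\pi\big)\le\psi-\epsilon',\qquad\psi:=\frac{2\pi}3+\frac\eta4,\quad\epsilon':=\frac\epsilon{200}.
\end{equation*}

\subsection{The stability margin}

Since $\epsilon'<\psi<\pi$, we have
\begin{equation*}
\cos\vartheta-\cos\psi\ge2\sin(\psi-\epsilon'/2)\sin(\epsilon'/2)\geq2\sin^2(\epsilon'/2).
\end{equation*}
Moreover,
\begin{equation*}
2+2\cos\psi=2-\cos\frac\eta4-\sqrt3\sin\frac\eta4\ge1-\frac\eta2\ge\sqrt{1-\eta}=\frac1{\|v_\epsilon\|}.
\end{equation*}
Combining these with $\|v_0\|,\|v_\epsilon\|\ge1$ gives
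\begin{equation*}
\|v_0+v_\epsilon\|^2\ge\|v_0\|\,\|v_\epsilon\|\,(2+2\cos\vartheta)\ge1+4\sin^2(\epsilon'/2).
\end{equation*}
Thus $\|\tilde D^*u\|\ge[1+4\sin^2(\epsilon'/2)]^{1/2}-1>0$, uniformly in $u$ and $T$.
By \eqref{crit}, $\gamma\le g$.

\section{A Prior with Nearly the Fastest Divergence}\label{appF}

Here we prove Eqn.~\eqref{lower}.
We take $\epsilon$ sufficiently small, and all implied constants are absolute.

\subsection{The spectrum}

Let $b=\exp[-4-4\pi^2/(3\epsilon)]$, and let $M\in[2,4]$ be chosen below.
For $|x|<1$, put $r=1-|x|$ and define
\begin{equation*}
1+\varrho(x)=M\min\{1+r/b,\ r^{-1/2}\}.
\end{equation*}
Set $\varrho=0$ elsewhere, and let $S(\omega)=\beta\varrho(3\beta\omega)$.
This density is even, nonnegative and bounded.
It is admissible, since $K(t,t)=\int\varrho\,dx/(6\pi)\le4M/(6\pi)<1$.

We look for a root just outside the band edge, at $z=[i(1+b)+b\zeta]/(3\beta)$.
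Put $w=1+b-x$, so that $w\ge r+b$.
For $\Real\zeta>0$,
\begin{equation*}
\ln\Phi_\theta=\ell_\theta(\zeta):=\int_{-1}^1\frac{\ln(1+e^\theta\varrho)}{iw+b\zeta}\,\frac{dx}{2\pi}.
\end{equation*}
The function $\ell_\theta$ is analytic on the whole disk $|\zeta|<1$.
It has $\ell_\theta(0)=-i\chi_\theta$ and $\ell_\theta'(0)=\kappa_\theta$, where now
\begin{equation*}
\chi_\theta=\int_{-1}^1\frac{\ln(1+e^\theta\varrho)}w\,\frac{dx}{2\pi},\qquad\kappa_\theta=\int_{-1}^1\frac{b\ln(1+e^\theta\varrho)}{w^2}\,\frac{dx}{2\pi}.
\end{equation*}
From $2\le1+\varrho\le4w/b$ and $b\le1$, we get
\begin{equation}\label{kappa}
\frac{\ln2}{3\pi}\le\kappa_0\le\frac{1+\ln4}{2\pi},\qquad0\le\kappa_\epsilon-\kappa_0\le\frac\epsilon{2\pi}.
\end{equation}
On $|\zeta|\le1/2$ we have $|\ell_\theta'|\le4\kappa_\theta$, so $e^{\ell_\theta}$ is bounded there by an absolute constant.

\subsection{The phases}

As $M$ runs over $[2,4]$, $\chi_0$ increases continuously by $(\ln2)\ln(1+2/b)/(2\pi)$, which exceeds $2\pi$ for small $\epsilon$.
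We choose $M$ so that $e^{-i\chi_0}=e^{i\pi/3}$.

Convexity of $\theta\mapsto\ln(1+e^\theta\varrho)$ gives
\begin{equation*}
\epsilon\Big(1-\frac1{1+\varrho}\Big)\le\ln\frac{1+e^\epsilon\varrho}{1+\varrho}\le\epsilon.
\end{equation*}
We also have
\begin{equation*}
\int_{-1}^1\frac{dx}w=\frac{4\pi^2}{3\epsilon}+4+\ln(2+b),\qquad
\int_{-1}^1\frac{dx}{(1+\varrho)w}\le\frac2M\int_0^1\Big(\frac b{r+b}+\sqrt r\Big)\frac{dr}{r+b}\le3.
\end{equation*}
Therefore
\begin{equation}\label{phase}
\chi_\epsilon-\chi_0=\frac{2\pi}3+\phi,\qquad\frac\epsilon{2\pi}\le\phi\le\epsilon.
\end{equation}

\subsection{The root}

Let $f=e^{\ell_\epsilon}+e^{\ell_0}-1$.
Using $e^{i\pi/3}+e^{-i\pi/3}=1$,
\begin{align*}
f(0)&=e^{-i\pi/3}(e^{-i\phi}-1)=-\phi\,e^{i\pi/6}+O(\epsilon^2),\\
f'(0)&=\kappa_\epsilon e^{-i\pi/3-i\phi}+\kappa_0e^{i\pi/3}=\kappa_0+O(\epsilon).
\end{align*}
By Cauchy's estimates, $f''=O(1)$ on $|\zeta|\le1/4$.
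Put $\zeta_1=\phi\,e^{i\pi/6}/\kappa_0=O(\epsilon)$.
On the circle $|\zeta-\zeta_1|=\epsilon^{3/2}$, we then have $f(\zeta)=\kappa_0(\zeta-\zeta_1)+O(\epsilon^2)$.
By Rouch\'e's theorem, $f$ has a zero $\zeta_*$ inside this circle.
Eqns.~\eqref{kappa} and \eqref{phase} give
\begin{equation*}
\Real\zeta_*\ge\frac{\sqrt3}{2(1+\ln4)}\,\epsilon-\epsilon^{3/2}\ge\frac\epsilon3.
\end{equation*}
The corresponding $z$ is a root of Eqn.~\eqref{char}.
By Theorem~\ref{thm2},
\begin{equation*}
\gamma\ge\frac{b\,\epsilon}{9\beta}=\frac{e^{-4-\epsilon}}9\,\frac\epsilon\alpha\,e^{-4\pi^2/(3\epsilon)}.
\end{equation*}
Since $9e^4<492$, Eqn.~\eqref{lower} follows for small $\epsilon$.

\end{document}
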